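# How Indefinite Should a Consensus Matrix Be? Sharp Trade-offs for Asynchronous Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node-based primal-dual methods impose consensus through a symmetric matrix supported on the network. This matrix is customarily positive semidefinite, although the formulation does not require it. We ask how much the $\mathcal O(1/K)$ rate improves when $\nu$ negative eigenvalues are allowed. On every graph of diameter $D$, the best worst-case network constant falls from $\Theta(D^2)$ at $\nu=0$ to $\Theta(D)$ for unrestricted $\nu$. We determine it for each $\nu$ within a factor $\mathcal O(\log^2(\nu+2))$. On networks of dimension $d$ we find its exact order, which has a transition at $d=2$. Reaching order $D$ takes $\Theta(N)$ negative eigenvalues on a path of $N$ nodes, $\Theta(\sqrt N\log^2N)$ on a square grid, and $\Theta(\sqrt N)$ on grids of higher dimension. An asynchronous method attains these constants for problems with private nonlinear constraints.

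## I. Introduction

The $N\ge2$ nodes of a connected undirected graph $\mathcal G=(\mathcal N,\mathcal E)$ of diameter $D$ wish to solve

$$
\varphi^*=\min_{x\in\mathbb R^n}\ \sum_{i\in\mathcal N}\varphi_i(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in\mathcal N. \tag{1}
$$

Here $\varphi_i=f_i+\rho_i$ is the sum of a smooth convex function and a convex function with a simple proximal map, and $g_i:\mathbb R^n\to\mathbb R^{m_i}$ has smooth convex components. These functions are private to agent $i$. Sensor localization and scenario-based robust optimization both take this form.

Abolfazli, Jalilzadeh and Yazdandoost Hamedani [1] study (1) when agents wake at random times. They give each agent a copy $x_i$ of the decision and express agreement as $(V\otimes\mathbf I_n)\mathbf x=0$. Each agent stores one consensus multiplier $\lambda_i$. It uses row $i$ of $V$ in both its primal and its dual update, so $V$ should be symmetric. Their assumptions allow any such matrix whose kernel consists of the constant vectors. Their example is the positive semidefinite matrix $V=\alpha(\mathbf I_N-W)$, with $W$ a mixing matrix.

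The Lagrangian is convex-concave whatever the signs of the eigenvalues of $V$. This suggests the question of this paper: *what does each negative eigenvalue buy, and how many are needed for the best rate?*

### A. Literature Review

Synchronous primal-dual methods for (1) appear in [2], [3]. The design of network weights has concentrated on semidefinite matrices. Xiao and Boyd [4] allow negative weights, but convergence of their averaging iteration forces $\mathbf I_N-W\succeq0$. Sun et al. [5] optimize the spectral gap under a budget on the total weight. The closest work is by Olesker-Taylor and Zanetti [6], who obtain a gap $\Omega(D^{-2})$ on every graph by weighting the edges of a breadth-first tree by subtree masses. We borrow these masses. Work on signed Laplacians, such as [7], [8], studies negative eigenvalues as a source of instability.

Square-root speedups are known when the formulation may be changed. Scaman et al. [9] use Chebyshev inner loops or aggregation over a spanning tree. Somma and Boixo [10] amplify a spectral gap by passing to an indefinite operator on a larger space. We know of no earlier bounds that relate the attainable rate to the number of negative eigenvalues.

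Several of our tools are classical. The iteration is a blockwise form of Popov's method [11]. The lower bounds use the IMS localization formula [12], and they count eigenvalues with disjoint annuli [13] and with balls of varying radius [14]. The upper bound uses nets at all scales, as in chaining [15]. The critical dimension two is that of branched transport with square-root cost [16].

## II. Contributions

We identify a network constant that governs the $\mathcal O(1/K)$ error of an asynchronous primal-dual method from above and from below. Let $\chi_\nu$ be its best value over all matrices with at most $\nu$ negative eigenvalues and all admissible node-dependent step sizes. We determine $\chi_\nu$ on every graph within a factor $\mathcal O(\log^2(\nu+2))$. On networks of dimension $d$, including grids and tori, we prove

$$
\chi_\nu\ \asymp\ D+D^2\cdot
\begin{cases}
(\nu+1)^{-1}, & 1\le d<2,\\
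(\nu+1)^{-1}\log^2(\nu+2), & d=2,\\
(\nu+1)^{-2/d}, & d>2.
\end{cases} \tag{2}
$$

The upper bounds use explicit weighted trees with at most $\nu$ negative edges. The lower bounds allow any number of negative edges, provided there are at most $\nu$ negative eigenvalues. In particular, the case $\nu=0$ covers all the semidefinite designs above.

The lower bounds concern the symmetric formulation of [1]. They are not oracle lower bounds for (1), and they do not apply to inner loops or edge multipliers. As in [4]–[6], the matrix is designed before the method runs.

**Organization of the paper.** Section III defines the network constant. Section IV describes the matrices and the iteration. Section V states and proves the results, and Section VI gives examples.

## III. Preliminaries

**Assumption III.1.** Each $\rho_i$ is proper, closed and convex. The function $f_i$ and the components of $g_i$ are convex and differentiable on an open set containing $\operatorname{dom}\rho_i$. On $\operatorname{dom}\rho_i$, the gradient $\nabla f_i$ is $L_i^f$-Lipschitz, the Jacobian $\mathbf Jg_i$ is $L_i^g$-Lipschitz, and $\|\mathbf Jg_i\|\le C_i$. We take $C_i>0$ if $m_i>0$, and $C_i=L_i^g=0$ otherwise.

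### A. Notations

Norms are Euclidean for vectors and spectral for matrices. For $\Delta=\operatorname{diag}(\delta_i)$, let $\|u\|_\Delta^2=\sum_i\delta_i\|u_i\|^2$. We write $V$ also for $V\otimes\mathbf I_n$, and $\varphi(\mathbf x)=\sum_i\varphi_i(x_i)$. Products of functions on $\mathcal N$ are pointwise, and $b(U)=\sum_{i\in U}b_i$.

The closed ball in the graph distance is $\mathbb B(i,r)$. The set $U^+$ consists of $U$ and its neighbors. A function on $\mathcal N$ is $\alpha$-Lipschitz if it changes by at most $\alpha$ across each edge. The symbols $\lesssim$ and $\asymp$ hide absolute constants. In statements about networks of dimension $d$, the constants may depend on $d,c_1,c_2$ below.

### B. Communication network

**Assumption III.2.** Agents wake according to independent Poisson clocks of rate one. An awake agent reads the latest messages of its neighbors, updates, and broadcasts.

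Thus time $t$ corresponds to $K=Nt$ expected wake-ups.

**Definition 1.** The network has *dimension* $d\ge1$ if
$$c_1(1+r)^d\le|\mathbb B(i,r)|\le c_2(1+r)^d\qquad\text{for all }i\in\mathcal N,\ 0\le r\le D.$$

### C. Problem Reformulation

**Assumption III.3.** The pair $(V,\Delta)$ is *admissible*. That is, $V$ is symmetric, its off-diagonal entries vanish outside $\mathcal E$, $\ker V=\operatorname{span}(\mathbf 1)$, and $\Delta$ is a positive diagonal matrix with $-\Delta\preceq V\preceq\Delta$.

This includes the choice $\delta_i\ge\|V_{i:}\|_1$ of [1]. The Lagrangian is
$$\mathcal L(\mathbf x,\mathbf y,\lambda)=\varphi(\mathbf x)+\sum_i\langle y_i,g_i(x_i)\rangle+\langle\lambda,V\mathbf x\rangle .$$
A *profile* is a positive probability vector $\pi$ on $\mathcal N$. It records how strongly each agent may pull on the solution.

**Assumption III.4.** There are a feasible $x^*$, multipliers $y_i^*\ge0$ with $\langle y_i^*,g_i(x^*)\rangle=0$, and vectors $b_i^*\in\partial\varphi_i(x^*)+\mathbf Jg_i(x^*)^\top y_i^*$ with $\sum_ib_i^*=0$. These and the initial points $x_i^0\in\operatorname{dom}\rho_i$ satisfy, for some $B,G,R>0$,
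$$\|y_i^*\|\le B,\qquad\|b_i^*\|\le G\pi_i,\qquad\|x_i^0-x^*\|\le R.$$

The optimal consensus multiplier solves $V\lambda^*=-b^*$, which leads to the main definition.

**Definition 2.** A *demand* is a vector $b=[b_i]_{i\in\mathcal N}$ with $\sum_ib_i=0$ and $\|b_i\|\le\pi_i$. Set
$$
\Lambda=\max_{b\text{ a demand}}\ \min_{V\lambda=b}\|\lambda\|_\Delta,\qquad Q_\pi(V,\Delta)=\Lambda\sqrt{\operatorname{tr}\Delta}.
$$
Let $\chi_\nu(\mathcal G,\pi)$ be the infimum of $Q_\pi$ over admissible pairs in which $V$ has at most $\nu$ negative eigenvalues. Let $\chi_\nu(\mathcal G)=\sup_\pi\chi_\nu(\mathcal G,\pi)$.

The network contributes $R^2\operatorname{tr}\Delta+G^2\Lambda^2$ to the weighted initial distance, both in [1, Theorem V.1] and below. The minimum of this sum over the rescalings $(\alpha V,\alpha\Delta)$ is $2RG\,Q_\pi$.

## IV. Proposed Method

**The matrices.** Take a spanning tree with root $o$. Let $i^-$ be the parent of $i$, let $T_i$ be the subtree rooted at $i$, and give the nodes real labels with $a_i\ne a_{i^-}$. Define

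$$
V=\sum_{i\ne o}\omega_i(e_i-e_{i^-})(e_i-e_{i^-})^\top,\qquad \omega_i=\frac{\pi(T_i)}{a_i-a_{i^-}},\qquad\delta_i=\|V_{i:}\|_1. \tag{3}
$$

An edge has negative weight exactly when the label decreases along it. The *alternating matrix* uses a breadth-first tree with $a_i=\frac12(-1)^{\operatorname{depth}(i)}$. Section V-B chooses the tree and the labels for a given budget $\nu$.

**The iteration.** The proof of the one-step lemma in [1] averages over the awake index as if the auxiliary primal point were independent of it. That point uses multipliers just updated by the same agent. We therefore do not rely on that lemma, and analyze a different iteration for the same Lagrangian.

Let $z_i=(x_i,y_i,\lambda_i)$, $Y_i=\{y\ge0:\|y\|\le2B\}$, and
$$F_i(z)=\big(\nabla f_i(x_i)+\mathbf Jg_i(x_i)^\top y_i+(V\lambda)_i,\ -g_i(x_i),\ -(V\mathbf x)_i\big).$$
Put $\eta=1/20$ and $\kappa_i=L_i^f+2BL_i^g+C_i$. The step sizes are $\tau_i=\eta/(\kappa_i+\delta_i)$, $\sigma_i=\eta/C_i$ and $\gamma_i=\eta/\delta_i$. The local step is
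$$P_i(w,p)=\big(\operatorname{prox}_{\tau_i\rho_i}(w^x-\tau_ip^x),\ \operatorname{proj}_{Y_i}(w^y-\sigma_ip^y),\ w^\lambda-\gamma_ip^\lambda\big).$$
The $y$-block is omitted when $m_i=0$.

> **Algorithm 1** (agent $i$)
>
> **Input:** Set $w_i=(x_i^0,0,0)$ and exchange it with the neighbors. Set $z_i=P_i(w_i,F_i(w))$ and broadcast it.
>
> `IDLE`: Wait for the local clock.
>
> `AWAKE`:
> 1. Compute $p\leftarrow F_i(z)$ from the latest messages.
> 2. Set $w_i\leftarrow P_i(w_i,p)$.
> 3. Set $z_i\leftarrow P_i(w_i,p)$, using the new $w_i$.
> 4. Broadcast $(x_i,\lambda_i)$ and return to `IDLE`.

The output is $\bar x_i(t)=\frac1t\int_0^tx_i(s)\,ds$, which each agent computes from its own waiting times.

## V. Convergence Analysis

We measure suboptimality, infeasibility and disagreement together by
$$
\operatorname{Err}(\mathbf x)=\max\Big\{|\varphi(\mathbf x)-\varphi^*|,\ \ B\sum_i\|[g_i(x_i)]_+\|+G\min_{c\in\mathbb R^n}\sum_i\pi_i\|x_i-c\|\Big\}.
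$$
The first theorem shows that Definition 2 describes the actual behavior of the method.

**Theorem V.1.** *Let Assumptions III.1–III.4 hold, and put $\Theta_0=\sum_i(\kappa_iR^2+C_iB^2)$. For all $t>0$,*
$$\mathbb E\operatorname{Err}(\bar{\mathbf x}(t))\le\frac{100}{t}\big(\Theta_0+R^2\operatorname{tr}\Delta+G^2\Lambda^2\big).$$
*Conversely, for every admissible pair, with the supremum taken over instances having $\Theta_0=0$,*
$$\limsup_{t\to\infty}\ \sup\ t\,\mathbb E\operatorname{Err}(\bar{\mathbf x}(t))\ge4\big(R^2\operatorname{tr}\Delta+G^2\Lambda^2\big).$$

The next two theorems are the main results. Let $r_j$ be the largest $r$ for which $\mathcal G$ contains $2^j+1$ nodes at pairwise distance at least $r$. Set $r_j=0$ if $2^j\ge N$. Note that $r_0=D$.

**Theorem V.2.** *For every connected graph and every integer $\nu\ge0$, with $J=\lfloor\log_2(\nu+1)\rfloor$,*
$$
D+\frac{\big(\max_{j\le J}2^{j/2}r_j\big)^2}{\nu+1}\ \lesssim\ \chi_\nu(\mathcal G)\ \lesssim\ \sum_{j\le J}r_j+\frac{\big(\sum_{j\le J}2^{j/2}r_j\big)^2}{\nu+1}. \tag{4}
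$$
*Moreover, $\chi_0(\mathcal G)\asymp D^2$ and $\chi_{N-1}(\mathcal G)\asymp D$.*

The two expressions in (4) differ by at most a factor $(J+1)^2$.

**Theorem V.3.** *If $\mathcal G$ has dimension $d$, then (2) holds for every $\nu\ge0$. It holds both for $\chi_\nu(\mathcal G)$ and for $\chi_\nu(\mathcal G,\pi)$ with $\pi$ uniform.*

**Corollary V.3.1.** *With the alternating pair multiplied by $G/R$, Algorithm 1 satisfies, on every graph,*
$$\mathbb E\operatorname{Err}(\bar{\mathbf x}(K/N))\le100N(\Theta_0+13RGD)/K.$$
*With at most $\nu$ negative eigenvalues, the best worst-case network term is of order $NRG\,\chi_\nu(\mathcal G,\pi)/K$.*

*Proof.* Apply Theorem V.1. For the first claim use Lemma V.4 below with $A=1/2$ and $H=D$. For the second, rescale as described after Definition 2. ∎

The proofs rest on five lemmas. The first shows that bounded labels keep the multiplier bounded, however the tree branches.

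**Lemma V.4.** *In (3), suppose that $|a_i|\le A$ for all $i$, and that $\sum|a_i-a_{i^-}|^{-1}\le H$ along every path from the root. Then the pair is admissible and*
$$\operatorname{tr}\Delta\le4H,\qquad\Lambda^2\le36A^2H,\qquad Q_\pi\le12AH.$$
*The number of negative eigenvalues is at most the number of negative $\omega_i$.*

*Proof.* The vectors $e_i-e_{i^-}$ are linearly independent and $\omega_i\ne0$, so the kernel is $\operatorname{span}(\mathbf 1)$. Diagonal dominance gives $-\Delta\preceq V\preceq\Delta$. Each negative rank-one term adds at most one negative eigenvalue.

Fix a demand $b$ and put $M_i=b(T_i)/\pi(T_i)$, so that $M_o=0$. Define $\lambda_o=0$ and $\lambda_i=\lambda_{i^-}+(a_i-a_{i^-})M_i$. Then $\omega_i(\lambda_i-\lambda_{i^-})=b(T_i)$, which gives $V\lambda=b$.

Draw a node $X$ from $\pi$, and let $o=i_0,i_1,\dots$ be the path to $X$. Let $\mathcal F_k$ reveal $i_k$ if $X$ has depth at least $k$, and reveal $X$ otherwise. The martingale $Z_k=\mathbb E[b_X/\pi_X\mid\mathcal F_k]$ satisfies $Z_0=0$ and $\|Z_k\|\le1$. Whenever $i_k$ exists, $Z_k=M_{i_k}$, and summation by parts gives
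$$\lambda_{i_k}=a_{i_k}Z_k-\sum_{l=1}^ka_{i_{l-1}}(Z_l-Z_{l-1}).$$
Set the coefficient to zero when $i_{l-1}$ does not exist. The sum is then a martingale, and orthogonality of increments bounds its second moment by $A^2$. Doob's $L^2$ inequality gives $\mathbb E\max_k\|\lambda_{i_k}\|^2\le(A+2A)^2$.

Node $i$ lies on the path with probability $\pi(T_i)$. Hence $\operatorname{tr}\Delta\le4\sum_{i\ne o}|\omega_i|\le4H$, and
$$\|\lambda\|_\Delta^2\le2\sum_{i\ne o}|\omega_i|\big(\|\lambda_i\|^2+\|\lambda_{i^-}\|^2\big)\le4H\,\mathbb E\max_k\|\lambda_{i_k}\|^2\le36A^2H.\qquad∎$$

For the next three lemmas, fix an admissible pair with at most $\nu$ negative eigenvalues, and scalar-valued $\lambda$ and $b\ne0$ with $V\lambda=b$. Put
$$\mu(U)=\|\mathbf 1_U\|_\Delta\,\|\lambda\mathbf 1_U\|_\Delta .$$
If $|b_i|\le\pi_i$ for all $i$, a lower bound on $\mu(\mathcal N)$ that holds for every solution $\lambda$ is a lower bound on $Q_\pi$.

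Call $U$ *negative* if it supports a vector $u$ with $\langle u,Vu\rangle<0$. Call it *clean* if it is not negative and $b=0$ on $U$. We use two facts.

- **(F1)** If a family of sets covers each node at most $k$ times, then $\sum_U\mu(U)\le k\mu(\mathcal N)$. This is the Cauchy–Schwarz inequality.
- **(F2)** A family of disjoint negative sets with no edges between them has at most $\nu$ members. Indeed, their vectors are $V$-orthogonal, so they span a negative definite subspace.

**Lemma V.5.** *(i) If $h$ is $1$-Lipschitz, then $|\langle b,h\rangle|\le\mu(\mathcal N)$.*

*(ii) If $\psi$ and $\xi$ are supported in a clean set $U$, and are $\alpha$- and $\alpha'$-Lipschitz respectively, then $|\langle\psi\lambda,V\xi\rangle|\le\frac12\alpha\alpha'\mu(U^+)$.*

*Proof.* By Bernstein's inequality [17, Ch. 11], a finite exponential sum $f$ with frequencies in $[-\alpha,\alpha]$ satisfies $|f^{(k)}(0)|\le\alpha^k\sup_{\mathbb R}|f|$. For any $\alpha$-Lipschitz $\psi$, apply this to
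$$f(\theta)=\sum_{i,j}v_{ij}u_iu'_j\,e^{\sqrt{-1}\,\theta(\psi_i-\psi_j)}.$$
Admissibility gives $|f|\le\|u\|_\Delta\|u'\|_\Delta$, so
$$\Big|\sum_{i,j}v_{ij}(\psi_i-\psi_j)^ku_iu'_j\Big|\le\alpha^k\|u\|_\Delta\|u'\|_\Delta. \tag{5}$$
Since $\langle b,h\rangle=\sum_{i,j}v_{ij}\lambda_i(h_j-h_i)$, the case $k=1$ proves (i).

For (ii), use the identity
$$\langle\psi u,V(\psi u)\rangle=\langle\psi^2u,Vu\rangle-\tfrac12\sum_{i,j}v_{ij}(\psi_i-\psi_j)^2u_iu_j .$$
The first term on the right vanishes for $u=\lambda$ and for $u=\mathbf 1$. Only nodes of $U^+$ contribute to the second. Hence (5) with $k=2$ gives
$$\langle\psi\lambda,V(\psi\lambda)\rangle\le\tfrac12\alpha^2\|\lambda\mathbf 1_{U^+}\|_\Delta^2,\qquad\langle\xi,V\xi\rangle\le\tfrac12\alpha'^2\|\mathbf 1_{U^+}\|_\Delta^2 .$$
The form $V$ is semidefinite on vectors supported in $U$, so Cauchy–Schwarz finishes the proof. ∎

**Lemma V.6.** *Let $b$ be supported on the union of sets $U_1,\dots,U_k$ at pairwise distance at least $r\ge1$, with $|b(U_l)|\ge\beta$ for every $l$. With $p=\lceil2(\nu+1)/k\rceil$,*
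$$\mu(\mathcal N)\ge k\beta\max\{r/2,\ r^2/(400p)\}.$$

*Proof.* The function $\sum_l\operatorname{sign}(b(U_l))\,[r/2-\operatorname{dist}(\cdot,U_l)]_+$ is $1$-Lipschitz, so Lemma V.5(i) gives the first bound. This implies the second when $r<10p$. Otherwise let $q=\lfloor r/(10p)\rfloor\ge r/(20p)$.

Around each $U_l$, divide the distance layers $0,\dots,5pq-1$ into $p$ shells of $5q$ layers. All $kp$ shells are disjoint. For a given shell, let $s_i$ be $\operatorname{dist}(i,U_l)$ minus the index of its first layer, and let $U=\{i:0<s_i<4q\}$. Then $b=0$ on $U$, and $U^+$ lies in the shell. By (F2), at least $kp-\nu\ge kp/2$ of these sets $U$ are clean.

For a clean one, define three piecewise linear functions of $s$:

- $h=\min\{[s-q]_+,q\}$.
- $\psi$ equals $1$ on $[q,2q]$, vanishes outside $(0,3q)$, and is $1/q$-Lipschitz.
- $\xi$ equals $h$ for $s\le3q$ and $[4q-s]_+$ for $s\ge3q$.

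The vector $Vh$ is supported where $\psi=1$, and $V\xi=Vh$ wherever $\psi\ne0$. Also, $h=0$ on $U_l$ and $h=q$ on the other sets $U_{l'}$. Lemma V.5(ii) gives
$$\beta q\le|\langle b,h\rangle|=|\langle\lambda,Vh\rangle|=|\langle\psi\lambda,V\xi\rangle|\le\mu(U^+)/(2q).$$
Summing with (F1) yields $\mu(\mathcal N)\ge kp\beta q^2$. ∎

Lemma V.6 sees one scale at a time. The next lemma combines scales. It shows that the cost of carrying demand through a node grows with the node's distance from the sources and from $\nu$ exceptional nodes.

**Lemma V.7.** *Let $\mathcal G$ have dimension $d$. There are a set $S$ of at most $\nu$ nodes and numbers*
$$\ell_i\ge\max\{1,\ \tfrac13\operatorname{dist}(i,S\cup\operatorname{supp}b)\}$$
*with the following property. If $|h_i-h_j|\le\max\{\ell_i,\ell_j\}$ on every edge, then $|\langle b,h\rangle|\lesssim\mu(\mathcal N)$.*

*Proof.* Let $\ell_i$ be the least positive integer for which $\mathbb B(i,\ell_i)$ is not clean. Subsets of clean sets are clean, so $\ell$ is $1$-Lipschitz.

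Go through the nodes whose ball $\mathbb B(i,\ell_i)$ is negative, in increasing order of $\ell_i$. Add $i$ to $S$ if $\operatorname{dist}(i,s)>\ell_i+\ell_s+1$ for all $s$ already in $S$. By (F2), $|S|\le\nu$. A rejected node $i$ is within $3\ell_i$ of $S$. A node whose ball is not negative is within $\ell_i$ of $\operatorname{supp}b$. This proves the bound on $\ell_i$.

Next take a maximal set $X$ whose distinct members satisfy $\operatorname{dist}(x,x')>\max\{\ell_x,\ell_{x'}\}/16$. Since $\ell$ is $1$-Lipschitz, every node is within $\ell_x/15$ of some $x\in X$. Put
$$\vartheta_x=[1-8\operatorname{dist}(\cdot,x)/\ell_x]_+,\qquad\psi_x=\frac{\vartheta_x}{\sum_{x'\in X}\vartheta_{x'}},\qquad W_x=\mathbb B(x,\ell_x/2+1).$$
The denominator is at least $7/15$.

If $i\in W_x$, then $2\ell_i/5\le\ell_x\le4\ell_i$. Such centers $x$ lie within $3\ell_i$ of $i$ and are more than $\ell_i/40$ apart. By Definition 1, each node therefore lies in $\mathcal O(1)$ of the sets $W_x$. It follows that $\psi_x$ is $\mathcal O(1/\ell_x)$-Lipschitz. Inside $W_x$, the function $h$ changes by $\mathcal O(\ell_x)$ across each edge, and $|h-h_x|\lesssim\ell_x^2$.

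If $\ell_x\ge8$, let
$$\xi_x=(h-h_x)\min\{1,[2-4\operatorname{dist}(\cdot,x)/\ell_x]_+\}.$$
This function is $\mathcal O(\ell_x)$-Lipschitz and equals $h-h_x$ on $(\operatorname{supp}\psi_x)^+$. Both $\psi_x$ and $\xi_x$ are supported in the clean ball $\mathbb B(x,\ell_x/2)$. Lemma V.5(ii) gives
$$|\langle\psi_x\lambda,Vh\rangle|=|\langle\psi_x\lambda,V\xi_x\rangle|\lesssim\mu(W_x).$$
If $\ell_x<8$, then $\psi_x$ is supported at $x$. The same estimate follows from $-\Delta\preceq V\preceq\Delta$ with $\xi_x=(h-h_x)\mathbf 1_{W_x}$.

Finally, $\langle b,h\rangle=\sum_x\langle\psi_x\lambda,Vh\rangle$, and (F1) completes the proof. ∎

The last lemma concerns Algorithm 1. Rescale the variables so that the norm
$$|z|^2=\sum_i\big((\kappa_i+\delta_i)\|x_i\|^2+C_i\|y_i\|^2+\delta_i\|\lambda_i\|^2\big)$$
becomes Euclidean, and rescale $F$ dually. Let $\Psi$ be $\sum_i\rho_i(x_i)$ plus the indicator of $\prod_iY_i$. The local steps are then the blocks of $\operatorname{prox}_{\eta\Psi}(w-\eta p)$.

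Let $F_i^{\rm old}$ be the value of $F_i$ last used by agent $i$. Then $z=\operatorname{prox}_{\eta\Psi}(w-\eta F^{\rm old})$ at all times. Define
$$\hat w=\operatorname{prox}_{\eta\Psi}(w-\eta F(z)),\qquad\hat z=\operatorname{prox}_{\eta\Psi}(\hat w-\eta F(z)),\qquad e=F(z)-F^{\rm old}.$$
A wake-up of agent $i$ replaces block $i$ of $(w,z,F^{\rm old})$ by that of $(\hat w,\hat z,F(z))$. Let $\mathcal A$ be the generator of this Markov process. Put
$$\operatorname{Gap}(z,u)=\mathcal L(\mathbf x,u^y,u^\lambda)-\mathcal L(u^x,\mathbf y,\lambda),\qquad\mathcal D=|z-w|^2+\eta^2|e|^2 .$$

**Lemma V.8.** *We have $|\hat w-w|^2\le2\mathcal D$. For all $u\in\operatorname{dom}\Psi$,*
$$2\eta\operatorname{Gap}(z,u)\le|w-u|^2-|\hat w-u|^2-\tfrac1{32}\mathcal A|e|^2-\tfrac12\mathcal D. \tag{6}$$

*Proof.* By Assumptions III.1 and III.3 and Cauchy–Schwarz, the rescaled $F$ is $1$-Lipschitz on $\operatorname{dom}\Psi$. Distinct blocks interact through a linear map given by the off-diagonal part of $V$. This map has norm at most $2$, because $|v_{ii}|\le\delta_i$.

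Nonexpansiveness of the proximal map gives $|\hat w-z|\le\eta|e|$, which proves the first claim. It also gives
$$|\hat z-z|\le|\hat w-w|+\eta|e|\le|z-w|+|e|/10.$$
When agent $i$ wakes, block $i$ of $e$ is erased and the change in $F(z)$ is added. Expanding the square and summing over $i$,
$$
\begin{aligned}
\mathcal A|e|^2&\le-|e|^2+4|e||\hat z-z|+|\hat z-z|^2\\
&\le-0.59|e|^2+4.2|e||z-w|+|z-w|^2\ \le\ -\tfrac14|e|^2+16|z-w|^2 .
\end{aligned} \tag{7}
$$
The optimality conditions for $\hat w$ and $z$ give
$$
\begin{aligned}
\eta\big[\langle F(z),\hat w-u\rangle+\Psi(\hat w)-\Psi(u)\big]&\le\langle w-\hat w,\hat w-u\rangle,\\
\eta\big[\langle F^{\rm old},z-\hat w\rangle+\Psi(z)-\Psi(\hat w)\big]&\le\langle w-z,z-\hat w\rangle .
\end{aligned}
$$
Convexity gives $\operatorname{Gap}(z,u)\le\langle F(z),z-u\rangle+\Psi(z)-\Psi(u)$. Adding the two conditions, we obtain
$$2\eta\operatorname{Gap}(z,u)\le|w-u|^2-|\hat w-u|^2-|z-w|^2-|z-\hat w|^2+2\eta\langle e,z-\hat w\rangle .$$
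The last two terms total at most $\eta^2|e|^2$. Now (7) and $\frac32\eta^2\le\frac1{128}$ give (6). ∎

### A. Proof of Theorem V.1

*Upper bound.* Let $\lambda^*$ be the solution of $V\lambda^*=-b^*$ with least $\Delta$-norm, and let $\mathbf x^*=\mathbf 1\otimes x^*$. Then $z^*=(\mathbf x^*,\mathbf y^*,\lambda^*)$ is a saddle point, and
$$|w(0)-z^*|^2\le\Theta:=\Theta_0+R^2\operatorname{tr}\Delta+G^2\Lambda^2 .$$
Since $z^*=\operatorname{prox}_{\eta\Psi}(z^*-\eta F(z^*))$, we have $|e(0)|\le|z(0)-w(0)|\le(2+\eta)\sqrt\Theta$.

The state grows at most geometrically in the number of wake-ups, so it has finite moments and Dynkin's formula applies. Take $u=z^*$ in (6), where the gap is nonnegative. Since $\mathcal A|w-u|^2=|\hat w-u|^2-|w-u|^2$,
$$\mathbb E|w(t)-z^*|^2+\tfrac12\mathbb E\int_0^t\mathcal D\,ds\le\Theta+\tfrac1{32}|e(0)|^2\le1.14\,\Theta. \tag{8}$$
Let $I=\int_0^t(\hat w-w)\,ds$. The martingale $w(t)-w(0)-I$ has second moment $\mathbb E\int_0^t|\hat w-w|^2ds\le4.56\,\Theta$. With (8), this gives $\mathbb E|I|\le4.3\sqrt\Theta$.

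The right side of (6) at $u$ equals its value at $z^*$ plus $2\langle\hat w-w,u-z^*\rangle$. Integrate, and apply Jensen's inequality to the time average $\bar z$. This gives
$$\mathbb E\sup_{u\in\operatorname{dom}\Psi,\ |u-z^*|^2\le\Theta}\operatorname{Gap}(\bar z,u)\le\frac{(1.14+8.6)\Theta}{2\eta t}\le\frac{100\,\Theta}t .$$

It remains to see that this supremum dominates $\operatorname{Err}(\bar{\mathbf x})$. We have $\mathcal L(\mathbf x^*,\bar{\mathbf y},\bar\lambda)\le\varphi^*\le\mathcal L(\bar{\mathbf x},\mathbf y^*,\lambda^*)$. The choice $u=(\mathbf x^*,0,0)$ therefore bounds $\varphi(\bar{\mathbf x})-\varphi^*$.

Next take $u=(\mathbf x^*,\mathbf y^*+\mathbf y',\lambda^*+\lambda')$, where $y_i'\ge0$, $\|y'_i\|\le B$, and $\lambda'$ is the least-norm solution of $V\lambda'=Gb$ for a demand $b$. By duality, $\max_b\langle b,\bar{\mathbf x}\rangle=\min_c\sum_i\pi_i\|\bar x_i-c\|$. Maximizing over $\mathbf y'$ and $b$ thus bounds the second entry of $\operatorname{Err}$. That entry in turn bounds
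$$\varphi^*-\varphi(\bar{\mathbf x})\le\sum_i\langle y_i^*,g_i(\bar x_i)\rangle-\langle b^*,\bar{\mathbf x}\rangle .$$

*Lower bound.* We use two instances without functional constraints.

The first uses one coordinate. Fix $t$. Let $\rho_i$ be the indicator of $[0,\infty)$, let $x_i^0=R$, and let $f_i(x)=c\delta_ix$ with $c=R/(2\eta(t+2))$. Then $x^*=0$, and we may take $b^*=0$. Let $\zeta_w(s)$ and $\zeta_x(s)$ be the expected $\delta$-weighted means of $w^x$ and $\mathbf x$. Projection only increases a coordinate, and $\mathbf 1^\top V=0$. Hence
$$\zeta_w'\ge-\eta c,\qquad\zeta_x'\ge\zeta_w-2\eta c-\zeta_x,\qquad\zeta_x(0)\ge R-\eta c .$$
It follows that $\zeta_x\ge R/2$ on $[0,t]$. The expected suboptimality is at least $5R^2\operatorname{tr}\Delta/(t+2)$.

For the second instance, let $b^*/G$ be a demand attaining $\Lambda$. Take $f_i(x)=\langle b_i^*,x\rangle$, $\rho_i=0$ and $x_i^0=x^*=0$. In the original variables, $\mathbb Ew^\lambda(t)=\eta t\Delta^{-1}V\mathbb E\bar{\mathbf x}(t)$, so
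$$\langle\Delta\lambda^*,\mathbb Ew^\lambda(t)\rangle=-\eta t\,\mathbb E\varphi(\bar{\mathbf x}(t)).$$
By (8), $\mathbb E\mathcal D\to0$ along some sequence $t\to\infty$. Since $\hat w^x-w^x=-\eta\Delta^{-1}V(\lambda-\lambda^*)$, we have $V(\mathbb Ew^\lambda-\lambda^*)\to0$ along this sequence. Minimality of $\lambda^*$ puts $\Delta\lambda^*$ in the range of $V$. Hence $t|\mathbb E\varphi(\bar{\mathbf x}(t))|\to20G^2\Lambda^2$ along the sequence, while $\varphi^*=0$.

The claim follows from $\max\{5a,20a'\}\ge4(a+a')$. ∎

### B. Proof of Theorem V.2

*Lower bound.* Fix $j\le J$ with $r_j>0$. Choose $k=\max\{2,2^j\}$ nodes at pairwise distance at least $r_j$. Take a profile giving each of them mass at least $1/(2k)$. Let $b$ equal $1/(2k)$ on half of them, $-1/(2k)$ on the other half, and zero elsewhere. In Lemma V.6 we have $p\le3(\nu+1)/2^j$, so
$$\chi_\nu(\mathcal G)\gtrsim r_j+2^jr_j^2/(\nu+1).$$
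The case $j=0$ supplies the term $D$.

*Upper bound.* Put $\Sigma=\sum_{j\le J}2^{j/2}r_j$ and $J'=\max\{J-2,0\}$. Let $S_j$ be a maximal set with pairwise distances greater than $r_j$. It has at most $2^j$ nodes, and every node is within $r_j$ of it. Write $S_0=\{o\}$.

Grow a tree from $o$ in stages $j=0,\dots,J'$. At the start of stage $j$ the tree contains $S_j$. Each outside node $i$ then has distance $t_i\le r_j$ to the tree, and it points to a neighbor that is one step closer. If $j<J'$, add the resulting paths from $S_{j+1}$. For each value of $t_i$, this adds at most $2^{j+1}$ nodes. At stage $J'$, add all remaining nodes along their pointers.

Set $a_o=0$. For $j<J'$, define the period $p_j=2+\lfloor4\cdot2^{j/2}\Sigma/\nu\rfloor$. Give a node added at stage $j$ the sawtooth label
$$a_i=\text{offset}+\frac{1+((t_i-1)\bmod p_j)}{p_j}.$$
The offset is $2$ if the node's branch attaches to the earlier tree at a label in $[0,1]$, and $0$ otherwise. At the last stage set $a_i=4+t_i/r_{J'}$. All labels lie in $[0,5]$.

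A label can decrease only at a stage $j<J'$, and only at a node with $t_i\equiv1\pmod{p_j}$. The number of negative edges is therefore at most
$$\sum_{j<J'}2^{j+1}\Big(1+\frac{r_j}{p_j}\Big)\le\frac\nu2+\frac\nu{2\Sigma}\sum_{j<J'}2^{j/2}r_j\le\nu .$$

Across an edge of stage $j<J'$ the label changes by at least $1/p_j$. Across an edge of the last stage it changes by at least $1/r_{J'}$. A path from the root meets the stages in increasing order and uses at most $r_j$ edges of stage $j$. Lemma V.4 thus applies, for every profile, with $A=5$ and
$$H=\sum_{j<J'}r_jp_j+r_{J'}^2\lesssim\sum_{j\le J}r_j+\frac{\Sigma^2}{\nu+1}.$$
Here we used $2^{J'}\ge(\nu+1)/8$. This proves (4).

Taking $\nu=0$ gives $\chi_0\asymp D^2$. The alternating matrix has $Q_\pi\le6D$, which gives $\chi_{N-1}\asymp D$. ∎

### C. Proof of Theorem V.3

Definition 1 gives $N\asymp D^d$ and, by packing disjoint balls, $r_j\lesssim D2^{-j/d}$. Substituting in (4) gives all three upper bounds. It remains to prove the lower bounds for uniform $\pi$.

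*The term $D$, and the case $d<2$.* Let $u,v$ be nodes at distance $D$. The balls of radius $D/4$ around them each contain $\gtrsim N$ nodes and are at least $D/2$ apart. Spread total demands $\beta$ and $-\beta$ uniformly over them, with $\beta\asymp1$. Lemma V.6 with $k=2$ gives, for every $d$,
$$Q_\pi\gtrsim D+D^2/(\nu+1). \tag{9}$$

*The case $d>2$.* Let $r=\lfloor cD(\nu+1)^{-1/d}\rfloor$ for a small constant $c$. If $r=0$, then (9) suffices. Otherwise a maximal $3r$-separated set supplies an even number $k\gtrsim(D/r)^d$ of centers, with $k\ge2(\nu+1)$. Spread total demands $\pm\beta$, half of each sign, over the balls of radius $r$ around them. We may take $\beta\asymp r^d/N$. Then $k\beta\gtrsim1$ and $p=1$, so Lemma V.6 gives $Q_\pi\gtrsim r^2$.

*The case $d=2$.* By (9), we may assume that $\nu$ exceeds a large constant and that $\nu\le D^{3/2}$. Put $r=\lceil D/\sqrt\nu\rceil$. Let $L$ be the largest integer with $15r2^L\le D/2$, so that $L\asymp\log\nu$. We show that $Q_\pi\gtrsim r^2L^2$.

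**Step 1: the demand.** Choose maximal $10r$-separated sets of centers in $\mathbb B(u,D/8)$ and in $\mathbb B(v,D/8)$. Let $U$ and $U'$ be the unions of the balls of radius $r$ around the centers of the first and second set. Then $|U|,|U'|\asymp N$ and $\operatorname{dist}(U,U')\ge D/2$. Take the demand
$$b=\beta\big(\mathbf 1_U/|U|-\mathbf 1_{U'}/|U'|\big),\qquad\beta=\min\{|U|,|U'|\}/N\asymp1.$$
Obtain $S$ and $\ell$ from Lemma V.7. Define the cost of a path as the sum of $\ell$ over all its nodes except the last. Let $h_i$ be the least cost of a path from $i$ to $U'$. This function satisfies the hypothesis of Lemma V.7 and vanishes on $U'$. Hence
$$Q_\pi\gtrsim\frac1{|U|}\sum_{i\in U}h_i. \tag{10}$$

**Step 2: the cost of a short crossing.** Fix a path from $i\in U$ to $U'$. For $1\le k<2^L$, let $y_k$ be its first node at distance $15rk$ from $i$, and put $n_k=1+|S\cap\mathbb B(y_k,8r)|$. The balls $\mathbb B(y_k,7r)$ are disjoint, and the path ends outside all of them. We claim that it pays at least $r^2/(48n_k)$ in the $k$th ball.

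The path has a node $y\in\mathbb B(y_k,6r)$ at distance at least $3r$ from every center. Indeed, either $y_k$ qualifies, or we follow the path until its distance from the nearby center is exactly $3r$. From $y$ onward, the path has a node at each distance $s=0,\dots,r-1$ from $y$. These $r$ nodes are more than $r$ away from $\operatorname{supp}b$ and from $S\setminus\mathbb B(y,2r)$.

Put $a=r/(8n_k)$ and suppose $a\ge1/2$. A point of $S\cap\mathbb B(y,2r)$ is closer than $a$ to at most $2a+1\le4a$ of these nodes. There are fewer than $n_k$ such points, so at least $r/2$ of the nodes have $\ell\ge a/3$. If $a<1/2$, the same conclusion follows from $\ell\ge1$. This proves the claim.

**Step 3: few scales are cheap.** Let $n(x)=1+|S\cap\mathbb B(x,9r)|$. Then $n(x)\ge n_k$ on $\mathbb B(y_k,r)$, and
$$\sum_xn(x)\lesssim N+\nu r^2\lesssim N.$$
For a small constant $\varepsilon$ and $0\le j<L$, put $E_j=\{x:n(x)>2^j/(\varepsilon L)\}$. Summing a geometric series at each node gives
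$$\sum_j2^j|E_j|\le2\varepsilon L\sum_xn(x)\lesssim\varepsilon LN. \tag{11}$$
Call the pair $(i,j)$ *cheap* if
$$|E_j\cap\mathbb B(i,30\cdot2^jr)|\ge c_12^{j-1}r^2 .$$
Each node of $E_j$ lies in $\mathcal O(4^jr^2)$ of these balls. So for a given $j$ there are $\mathcal O(2^j|E_j|)$ cheap pairs. By (11), we can fix $\varepsilon$ so that at most $|U|L/2$ pairs are cheap.

Suppose $i\in U$ and $(i,j)$ is not cheap. Take any path from $i$ to $U'$. The $2^j$ balls $\mathbb B(y_k,r)$ with $2^j\le k<2^{j+1}$ are disjoint, lie in $\mathbb B(i,30\cdot2^jr)$, and each have at least $c_1r^2$ nodes. Fewer than half of them can be contained in $E_j$. Hence at least $2^{j-1}$ of these indices have $n_k\le2^j/(\varepsilon L)$. By Step 2, they cost at least $\varepsilon Lr^2/96$ in total.

Costs for different $j$ add, and on average over $i\in U$ at least $L/2$ values of $j$ are not cheap. Thus (10) gives
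$$Q_\pi\gtrsim r^2L^2\asymp D^2\log^2\nu/\nu.\qquad∎$$

## VI. Examples

We give two analytical examples in place of simulations.

The mechanism is visible on the path $0,\dots,D$ with $b=(e_D-e_0)/2$. With unit weights, $\lambda_i=i/2$ up to a constant, and $\|\lambda\|_\Delta\sqrt{\operatorname{tr}\Delta}$ is at least of order $D^2$. Now give every $(q+1)$st edge the weight $-1/q$. The multiplier becomes the sawtooth $\lambda_i=(i\bmod(q+1))/2$, while $\operatorname{tr}\Delta\le4D$. The product is then at most $2Dq$, with $\lfloor D/(q+1)\rfloor$ negative edges. Lemma V.6 shows that no matrix with that many negative eigenvalues improves on this by more than a constant factor.

For grids with equal side lengths and a uniform profile, Theorem V.3 gives the following orders.

| Network | Best semidefinite constant | Best unrestricted constant | Negative eigenvalues needed to reach its order |
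|---|---|---|---|
| Path | $N^2$ | $N$ | $N$ |
| Square grid | $N$ | $\sqrt N$ | $\sqrt N\log^2N$ |
| Grid with fixed $d\ge3$ | $N^{2/d}$ | $N^{1/d}$ | $\sqrt N$ |

In dimension two and higher, a vanishing fraction of negative edges gives the full quadratic gain. The square grid also shows that $\chi_\nu$ can exceed the lower bound in (4) by the full factor $\log^2\nu$. We have not determined the exact order for intermediate $\nu$ on arbitrary graphs.
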